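\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}

\begin{document}
\title{Non-Computable Capacity Regions of Index Codes With Random or Structured Side Information Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, it is proved that the capacity region of a single index coding instance with side information errors can be non-computable. The messages are independent fair bits, the broadcast is noiseless, and codes may be nonlinear and of any blocklength. Two error models are covered. In the first, some receivers have exact side information and the others see it through a binary symmetric channel. One side information graph works for every rational crossover probability in $(0,1/2)$. In the second, zero-error decoding is required under worst-case errors which, at each bit position, are confined to one row or one column of given $3\times3$ arrays of messages. Both results rest on a quantitative equivalence between such instances and systems of local rules on finite permutations, combined with an undecidability theorem of Bowen, Chapman, Lubotzky, and Vidick. In contrast, if the error probability depends only on the message, the problem reduces exactly to the error-free one. Computability of the error-free problem remains open.
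\end{abstract}

\section{Introduction}

Index coding \cite{BK}, \cite{BBJK} asks for the shortest broadcast that serves several receivers, each of which already knows some of the messages. Effros, El Rouayheb, and Langberg showed that it is equivalent to network coding \cite{EEL}.

Kim and No introduced the index code with side information errors (ICSIE) \cite{KN1}, whose linear case was studied further in \cite{GN}. In \cite{KN2}, they extended the equivalence of \cite{EEL} to ICSIEs and network codes whose nodes correct link errors. Two basic questions are whether side information errors can be removed by such an equivalence, and whether the optimal rate can be determined. For independent random link errors, the first question has a positive answer, since a noisy link can be replaced by a noiseless link of the same capacity \cite{KEM}.

Some exact questions are known to be undecidable even without errors. Li proved this for solvability \cite{Li}, and Chen for deciding whether the broadcast rate is strictly below a given integer \cite{Chen}. These results do not exclude computing the rate to any prescribed accuracy. That stronger impossibility was recently proved for several channel coding problems. Wydaeghe constructed a Gaussian network with non-computable capacity \cite{Wy}, and his paper reviews related results for discrete relay and interference channels. Quantum capacity is treated in \cite{QC}. In these constructions, the channel law or the gains are designed for the purpose.

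In this paper, we prove non-computability for index coding with fair bits and a fixed kind of bit error. We construct two instances, one with random errors and one with structured worst-case errors. For each of them, no algorithm approximates the optimal rate as a function of the message lengths (Theorem \ref{thm:main}). Thus, neither capacity region has a computable single-letter or finite-letter description. The random instance has both clean and noisy receivers. If instead the error probability depends only on the message, we show that the errors can be removed exactly (Theorem \ref{thm:sep}).

The main idea is as follows. A receiver who sees $X$ and $Y$ with errors and wants $Y+AX$, for an invertible matrix $A$, is best off when $A$ is a permutation matrix. We prove a version of this statement for nonlinear, nearly optimal codes, uniformly in the blocklength. Clean receivers can then impose relations on the permutations. Using the positions in a block as the points of a finite action, in order to apply \cite{BCLV}, \cite{BCV}, is also the approach of \cite{QC}. Our test for products follows the encoding of endomorphisms in \cite{Li}. The new steps are the rigidity lemma and its use in a fixed index coding instance.

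Section \ref{sec:pre} gives the problem settings. The equivalences are proved in Section \ref{sec:equ}, and non-computability is derived from them in Section \ref{sec:non}. Section \ref{sec:con} concludes the paper.

\section{Preliminary}\label{sec:pre}

\subsection{Notations}

Entropies are in nats, except for the binary entropy function $h_2$, which is in bits. Bits are written as $\pm1$ when expectations are taken. Let $Y\in\{\pm1\}^N$ be random and let $V$ be any random variable.
\begin{enumerate}
\item $\dist$ is the Hamming distance and $\|\cdot\|$ is the Euclidean or Frobenius norm. Row $j$ of a matrix $A$ is $A_j$.
\item $Y^{[a]}$ is $Y$ with each bit flipped independently with probability $(1-a)/2$. This channel has capacity
\[
\phi(a)=\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)}\le a^2\ln2
\]
per bit. The function $\phi(a)-a^2/2$ is convex and lies between $0$ and $a^4$.
\item $G^Y_s=sY+B_s$, where $B$ is an independent standard Brownian motion in $\mathbb R^N$. This channel has capacity at most $s/2$ per bit.
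\item $R_t$ and $R'_t$ are independent random sets that contain each coordinate independently with probability $t$. The set is always known together with the sub-vector $Y_{R_t}$.
\item $D(Y|V)=N\ln2-H(Y|V)$. For other binary vectors, $N$ is replaced by the expected length.
\item $S(Y|V)=\E\|\E[Y|V]\|^2$ and $J(Y|V)=\sum_j\E\phi(\E[Y_j|V])$.
\end{enumerate}
The quantities $D,S,J$ do not decrease under further conditioning, and $S/2\le J\le\min\{D,S\ln2\}$. The chain rule in a random order gives
\begin{equation}\label{eq:chain}
D(Y_{R_t}|V)=\int_0^t\sum_j\E\phi(m_j(u))\,du,\qquad m_j(u)=\E[Y_j\,|\,V,Y_{R_u\setminus\{j\}}].
\end{equation}
The integrand is nondecreasing in $u$ and is at most $J(Y|V,Y_{R_t})$.

\subsection{Index Codes With Side Information Errors}

A side information graph specifies $n$ messages and, for each receiver $i$, a set $f(i)$ of wanted messages and a disjoint set $\mathcal X_i$ of known messages. Every message is wanted by some receiver. For a length vector $\ell\in\mathbb R_{\ge0}^n$ and blocklength $N$, message $j$ consists of $\lfloor\ell_jN\rfloor$ independent fair bits. The sender broadcasts a function of the messages and does not know the errors.

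\begin{definition}
An instance is a side information graph with one of the following error models.
\begin{enumerate}
\item \emph{Random errors.} Receiver $i$ sees each bit of message $j\in\mathcal X_i$ flipped independently with probability $p_{ij}<1/2$. The decoding error probabilities must tend to $0$ as $N\to\infty$.
\item \emph{Worst-case errors.} Receiver $i$ has a family $\mathcal E_i$ of subsets of $\mathcal X_i$, closed under taking subsets. For each position $t$, the set of messages whose $t$-th bit it sees wrongly belongs to $\mathcal E_i$. Decoding must always be correct.
\end{enumerate}
The optimal rate $\beta(\ell)$ is the infimum of $\limsup L_N/N$ over valid code sequences with $L_N$ broadcast bits. The capacity region is $\{\ell:\beta(\ell)\le1\}$. It is \emph{computable} if an algorithm, given rational $\ell$ and $\varepsilon>0$, outputs $\beta(\ell)$ within $\varepsilon$.
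\end{definition}

With equal lengths and $\mathcal E_i=\{E:|E|\le\delta_s^{(i)}\}$, the second model is the binary model of \cite{KN2} used $N$ times. In both models, $\beta$ is homogeneous and
\begin{equation}\label{eq:lip}
|\beta(\ell)-\beta(\ell')|\le\|\ell-\ell'\|_1,
\end{equation}
because surplus bits can be sent uncoded and missing bits can be fixed. For the same reason, we ignore the rounding of lengths.

\subsection{Rule Systems}

\begin{definition}
A \emph{rule system} has a finite set $\mathcal W$ of symbols containing $e$, a finite set of colors, and finitely many rules. A \emph{structure} is a nonempty finite colored set with permutations $\sigma_w$, $w\in\mathcal W$, where $\sigma_e$ is the identity. The rules are of three kinds.
\begin{enumerate}
\item \emph{Product} $(u,v,w)$: $\sigma_u\sigma_vx=\sigma_wx$.
\item \emph{Exclusion} $(w,c,c')$: if $x$ has color $c$, then $\sigma_wx$ does not have color $c'$.
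\item \emph{Fixing} $(w,c)$, $w\ne e$: if $x$ has color $c$, then $\sigma_wx=x$.
\end{enumerate}
A point $x$ is \emph{bad} if some rule fails at $x$. For a probability vector $\theta$ on the colors, the \emph{defect} $d(\theta)$ is the infimum, over all structures, of the fraction of bad points plus the $\ell_1$ distance between $\theta$ and the color frequencies.
\end{definition}

We always include the trivially valid products $(e,w,w)$ and $(w,e,w)$, and the exclusions $(e,c,c')$ for $c\ne c'$.

The following theorem is the source of undecidability. It is stated for the conjunction of the challenges of a subgroup test.

\begin{theorem}[{\cite[Section 7]{BCLV}, \cite{BCV}}]\label{thm:AL}
From a Turing machine, one can compute words $w_1,\dots,w_k$ in a free group, a Boolean formula $\Psi$ in $k$ variables, and a rational $\lambda>0$ with the following property. Say that a point $x$ of a finite action \emph{passes} if the truth values of $w_1x=x,\dots,w_kx=x$ satisfy $\Psi$. If the machine halts, all points of some finite action pass. Otherwise, in every finite action, at least a fraction $\lambda$ of the points fail.
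\end{theorem}

\section{Equivalences for Index Codes With Side Information Errors}\label{sec:equ}

In this section, we first treat errors that depend only on the message. We then show that errors that depend on the receiver can express any rule system.

\subsection{Equivalence for Message-Dependent Errors}

\begin{theorem}\label{thm:sep}
Suppose that the errors are random with $p_{ij}=p_j$, and let $\beta_0$ be the optimal rate of the same graph with all $p_{ij}=0$. Put $\ell'_j=(1-h_2(p_j))\ell_j$ and $r=\sum_jh_2(p_j)\ell_j$. Then $\beta(\ell)=r+\beta_0(\ell')$.
\end{theorem}
\begin{IEEEproof}
For each $j$, take capacity-achieving linear codes of length $\ell_jN$ for crossover probability $p_j$. Broadcasting the syndromes costs $rN+o(N)$ bits and lets all receivers correct their side information. An error-free index code for the remaining bits gives $\beta(\ell)\le r+\beta_0(\ell')$.

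Conversely, take an ICSIE of length $L$. Let $W_j$ be a uniform codeword, $E_j$ a noise vector, and $K_j$ a uniform vector, all independent. The pair $(W_j+K_j+E_j,W_j+K_j)$ has the law of a message and its noisy copy. Apply the ICSIE to these messages and fix a good value of $K$. With probability $1-o(1)$, each receiver $i$ then recovers $(W_j,E_j)$ for $j\in f(i)$ from the broadcast and $W_{\mathcal X_i}$.

In particular, $W$ and the broadcast determine $E$ on this event. Hence, for a fraction $1-o(1)$ of the values of $W$, at least $2^{rN-o(N)}$ broadcast words make all receivers decode their parts of $W$ correctly. A random list of $2^{L-rN+o(N)}$ words contains such a word for almost all $W$. Sending its index gives $\beta_0(\ell')\le\beta(\ell)-r$.
\end{IEEEproof}

\subsection{Rigidity of Nearly Optimal Codes}

Fix $\rho\in(0,1)$. In this subsection, $C$ denotes constants that depend only on $\rho$. A \emph{hint of size $\eta$} is the output of a channel with input $(X,Y)$, fresh randomness, and capacity at most $\eta N$. Conditioning on it lowers the conditional entropy of any messages by at most $\eta N$.

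\begin{lemma}\label{lem:rigid}
Let $X,Y\in\{\pm1\}^N$ satisfy $D(X|V),D(Y|V)\le\varepsilon N$, and suppose that one of the following holds:
\begin{align}
D(X^{[\rho]},Y^{[\rho]}\,|\,V)&\ge(\phi(\rho^2)-\varepsilon)N,\label{eq:bsc}\\
D(X_{R_{1/3}},Y_{R'_{1/3}}\,|\,V)&\ge(\tfrac19\ln2-\varepsilon)N.\label{eq:era}
\end{align}
Then there are a hint $W$ of size $C\varepsilon^{1/72}$ and a signed permutation matrix $\Pi$, determined by $(V,W)$, such that $\E\dist(Y,\Pi X)\le C\varepsilon^{1/72}N$.
\end{lemma}

We may assume that $\varepsilon$ is small. Two lemmas are needed for the proof. The first is a stability form of Mrs.\ Gerber's lemma \cite{WZ}. It reveals a few random coordinates, as in \cite{Mon}.

\begin{lemma}\label{lem:mgl}
Let $0\le a\le\rho$. If $D(Y|F)\le(\phi(a)+\varepsilon)N$ and $D(Y^{[\rho]}|F)\ge(\phi(a\rho)-\varepsilon)N$, then for $0<t\le1$,
\[
S(Y|F,Y_{R_t})\ge\big(a^2-C\sqrt{\varepsilon/t}\big)N.
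\]
\end{lemma}
\begin{IEEEproof}
Put $\psi(z)=\phi(\sqrt z)$. With $F$ in place of $V$ in \eqref{eq:chain}, let $\zeta=m_j(u)^2$ for uniform $j$ and uniform $u\in[0,1]$. Then $\E\psi(\zeta)\le\psi(a^2)+\varepsilon$. In the chain rule for $Y^{[\rho]}$, replacing the earlier noisy bits by clean bits can only increase each term. Thus $\E\psi(\rho^2\zeta)\ge\psi(\rho^2a^2)-\varepsilon$.

Let $K(z)=\rho^2\psi'(\rho^2z)/\psi'(z)$. This is the mean of $\rho^{2k+2}$ under weights proportional to $z^k/(2k+1)$, $k\ge0$. Hence $0\le K\le1$, and $zK'(z)=\Cov(k,\rho^{2k+2})<0$ on $(0,1)$. Also $K'(0)=\rho^2(\rho^2-1)/3<0$. It follows that $|K(z)-K(a^2)|\ge|z-a^2|/C$ on $[0,1)$, uniformly in $a\le\rho$.

The function $g(z)=K(a^2)\psi(z)-\psi(\rho^2z)$ has derivative $\psi'(z)(K(a^2)-K(z))$, and $\psi'\ge1/2$. Therefore $g(z)-g(a^2)\ge(z-a^2)^2/C$. Since $\E g(\zeta)\le g(a^2)+2\varepsilon$, we get $\E(\zeta-a^2)^2\le C\varepsilon$. Finally,
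$S(Y|F,Y_{R_t})/N\ge\E[\zeta\,|\,u\le t]\ge a^2-C\sqrt{\varepsilon/t}$.
\end{IEEEproof}

\begin{lemma}\label{lem:weak}
Under the assumptions of Lemma \ref{lem:rigid}, put $\eta=\varepsilon^{1/9}$ and $V'=(V,X_{R_\eta},Y_{R'_\eta})$. Then for $0\le s\le\rho^2$,
\begin{equation}\label{eq:weak}
2J(Y|V',G^X_s)\ge(s-s^2-C\eta)N,
\end{equation}
and the same holds with $X$ and $Y$ exchanged.
\end{lemma}
\begin{IEEEproof}
The assumptions are symmetric, so one direction suffices in each case.

\emph{Case \eqref{eq:bsc}.} Noise does not increase $D$. Hence the chain rule gives $D(Y^{[\rho]}|V,X^{[\rho]})\ge(\phi(\rho^2)-2\varepsilon)N$, while $D(Y|V,X^{[\rho]})\le(\phi(\rho)+\varepsilon)N$. Put $t=\varepsilon^{1/3}$ and $V_1=(V,Y_{R'_t})$. Lemma \ref{lem:mgl} gives $S(Y|V_1,X^{[\rho]})\ge(\rho^2-Ct)N$. For $\gamma\le\rho$, the inequality $J\le D$ and convexity of $\psi$ give
\[
D(Y^{[\gamma]}|V_1,X^{[\rho]})\ge(\phi(\gamma\rho)-Ct)N.
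\]
Since $D(X|V_1),D(Y|V_1)\le CtN$, we obtain
\[
D(X^{[\rho]}|V_1,Y^{[\gamma]})\ge(\phi(\gamma\rho)-Ct)N,\qquad D(X|V_1,Y^{[\gamma]})\le(\phi(\gamma)+Ct)N.
\]
A second use of Lemma \ref{lem:mgl} gives $S(X|V',Y^{[\gamma]})\ge(\gamma^2-C\eta)N$.

Take $\gamma^2=s/(1+s)$ and replace $Y^{[\gamma]}$ by $G^Y_s$, one coordinate $j$ at a time. Condition on $V'$ and all the other observations. The conditional mean of $X$ given $Y_j$ is affine in $Y_j$. Thus the gain in $S$ from an observation $O$ of $Y_j$ is a fixed multiple of the variance of $\E[Y_j|O]$. If $Y_j$ has variance $v$, this variance equals $\gamma^2v^2/(1-\gamma^2+\gamma^2v)=sv^2/(1+sv)$ for the binary observation. For the Gaussian observation, the linear estimate already attains this value. Hence $S$ does not decrease, and $2J\ge S$ finishes this case.

\emph{Case \eqref{eq:era}.} Let $g(r,t)=D(X_{R_r},Y_{R'_t}|V)/N$. By \eqref{eq:chain}, $g$ is convex in each variable. Moreover, $g(1,t)\le t\ln2+\varepsilon$, $g(r,1)\le r\ln2+\varepsilon$, and $g(0,t)\le\varepsilon$. Extrapolating from \eqref{eq:era} in each variable gives $g(r,t)\ge rt\ln2-6\varepsilon$ for $r,t\le1/3$. Take $r=\varepsilon^{1/2}$, $t=\varepsilon^{1/4}$, and $V_1=(V,X_{R_r})$. By \eqref{eq:chain},
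\[
S(X|V_1,Y_{R'_t})\ge\frac{g(r,t)-g(0,t)}{r\ln2}N\ge(t-Cr)N.
\]
Let $\Delta(F)$ be the mean divergence of the law of $G^X_s$ given $F$ from its law under a uniform input. For one bit of mean $m$, this divergence is $\E\phi(m\tanh G)\ge m^2s/(2+2s)$, where $G$ is the output for a fair bit. Superadditivity and data processing give
\[
\frac{s}{2+2s}S(X|F)\le\Delta(F)\le D(X|F).
\]
Therefore
\[
I(Y_{R'_t};G^X_s|V_1)=\Delta(V_1,Y_{R'_t})-\Delta(V_1)\ge\Big(\frac{st}{2+2s}-Cr\Big)N.
\]
The left side is at most $D(Y_{R'_t}|V_1,G^X_s)$, which is at most $tJ(Y|V',G^X_s)$ by \eqref{eq:chain}. Dividing by $t$ proves \eqref{eq:weak}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:rigid}]
We find an orthogonal matrix by stochastic localization \cite{El} and then round it, in the spirit of \cite{FKN}.

Put $\lambda=\sqrt\eta$. For $0\le s,t\le\lambda$, let $F=(V',G^X_s,G^Y_t)$. Define $m=\E[Y|F]$, $\Sigma_X=\Cov(X|F)$, $\Sigma_Y=\Cov(Y|F)$, and $\Gamma=\Cov(Y,X|F)$. Write $S(s,t)=S(Y|F)$, $J(s,t)=J(Y|F)$, and $K(s,t)=\E\sum_jm_j^4$. The filtering equations are $dm=\Gamma\,d\bar B_s$ in $s$ and $dm=\Sigma_Y\,d\bar B'_t$ in $t$, with Brownian motions $\bar B,\bar B'$. They give
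\begin{align*}
\partial_sS&=\E\|\Gamma\|^2,&\partial_sK&=6\,\E\textstyle\sum_jm_j^2\|\Gamma_j\|^2,\\
\partial_tS&=\E\|\Sigma_Y\|^2,&\partial_tK&=6\,\E\textstyle\sum_jm_j^2\|(\Sigma_Y)_j\|^2.
\end{align*}
The capacities of the observations give
\begin{equation}\label{eq:up}
S(s,t)\le2J(s,t)\le2D(Y|F)\le(s+t+C\lambda^2)N,
\end{equation}
and likewise for $X$. In particular, $\E\operatorname{tr}\Sigma_Y=N-S\ge(1-C\lambda)N$.

\emph{Step 1: The covariances are close to $I$.} Since $\phi(a)-a^2/2$ is convex, increments of $2J$ dominate those of $S$. By \eqref{eq:weak} and \eqref{eq:up}, $\int_0^\lambda\E\|\Sigma_Y\|^2dt\le(\lambda+C\lambda^2)N$. The trace bound and symmetry then give
\begin{equation}\label{eq:cov}
\int_0^\lambda\E\|\Sigma_Y-I\|^2dt\le C\lambda^2N,\qquad\int_0^\lambda\E\|\Sigma_X-I\|^2ds\le C\lambda^2N
\end{equation}
for every $s$ and every $t$, respectively.

Let $\Gamma=\sum_k\nu_ku_kv_k^T$ be a full singular value decomposition, and put $\xi=\sum_k(\nu_k-1)_+^2$. Since $2\nu_k\le u_k^T\Sigma_Yu_k+v_k^T\Sigma_Xv_k$, we have $\xi\le\|\Sigma_X-I\|^2+\|\Sigma_Y-I\|^2$. Thus the average of $\E\xi$ over $(s,t)$ is at most $C\lambda N$.

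\emph{Step 2: The cross covariance is large.} The matrix $\Gamma$ is the sum of a contraction and a matrix of squared norm $\xi$. Hence $\partial_sK\le12(S+\E\xi)$. Similarly, $\partial_tK\le12(S+\E\|\Sigma_Y-I\|^2)$. Also $K(0,0)\le C\lambda^2N$. Integrating from $(0,0)$ to $(0,t)$ and then to $(\lambda,t)$ shows that the average of $K(\lambda,t)$ over $t$ is at most $C\lambda^2N$.

Next, $\E\|\Sigma_Y\|^2\ge2\E\operatorname{tr}\Sigma_Y-N\ge(1-C\lambda)N$. With \eqref{eq:weak}, this gives $2J(\lambda,t)\ge(\lambda+t-C\lambda^2)N$. Since $2J\le S+2K$, \eqref{eq:up} yields
\[
\int_0^\lambda\E\|\Gamma\|^2ds=S(\lambda,t)-S(0,t)\ge(\lambda-C\lambda^2)N-2K(\lambda,t).
\]
So the average of $\E\|\Gamma\|^2$ is at least $(1-C\lambda)N$. We have $\|\Gamma\|^2\le\sum_k\nu_k+\sqrt{N\xi}+\xi$, and can therefore fix $(s,t)$ with $\E\sum_k\nu_k\ge(1-C\sqrt\lambda)N$.

The orthogonal matrix $A=\sum_ku_kv_k^T$ is determined by $F$. By \eqref{eq:up}, $\E\langle Y,AX\rangle\ge\E\sum_k\nu_k-C\lambda N$. Hence $\E\|Y-AX\|^2\le C\sqrt\lambda N$.

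\emph{Step 3: Rounding.} Marton's inequality \cite{Ma}, applied given $F$, provides a uniform $X'$ independent of $F$ with
\[
\E\dist(X,X')\le\sqrt{ND(X|F)/2}\le C\sqrt\lambda N.
\]
Put $\omega_j=\langle A_j,X'\rangle$. Since $|Y_j|=1$, we have $\sum_j\E(|\omega_j|-1)^2\le C\sqrt\lambda N$. Given $F$, the sixth moment of $\omega_j$ is at most $15$. The Cauchy--Schwarz inequality thus gives
\[
2\Big(1-\sum_iA_{ji}^4\Big)=\E[(\omega_j^2-1)^2|F]\le C\,\E[(|\omega_j|-1)^2|F]^{1/2}.
\]
Consequently, $\E\sum_j(1-\max_iA_{ji}^2)\le C\lambda^{1/4}N$.

The entries of $A$ whose squares exceed $1/2$ lie in distinct rows and columns. Complete their signs to a signed permutation matrix $\Pi$. Then $\|A-\Pi\|^2\le8\sum_j(1-\max_iA_{ji}^2)$. Since $\E\|(A-\Pi)X'\|^2=\E\|A-\Pi\|^2$, we obtain $\E\|Y-\Pi X\|^2\le C\lambda^{1/4}N$. Here $\lambda^{1/4}=\varepsilon^{1/72}$, and the observations added to $V$ form a hint of size $C\lambda$.
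\end{IEEEproof}

\subsection{Equivalence for a Given Rule System}

For a given rule system, we first construct an error-free instance. For each color $c$, there are three \emph{source} messages $X_c,Y_c,Z_c$ of length $\theta_cN$. Their concatenations $X,Y,Z$ have the same $N$ colored coordinates, and $X_{\bar c}$ denotes $X$ without $X_c$. For each symbol $w$ and each $(P,Q)\in\{(X,Y),(Y,Z),(X,Z)\}$, there is an \emph{auxiliary} message $U=U^{PQ}_w$ of length $N$. The receivers, written as ``known $\to$ wanted,'' are as follows.
\begin{enumerate}
\item For each $U$: $(P,Q)\to U$, $(U,P)\to Q$, and $(U,Q)\to P$.
\item For each product $(u,v,w)$: $(U^{XY}_v,U^{YZ}_u)\to U^{XZ}_w$.
\item For each exclusion $(w,c,c')$: $(U^{XY}_w,Y_{\bar c'})\to X_c$.
\item For each fixing rule $(w,c)$: $(U^{XY}_e,X_{\bar c})\to U^{XY}_w$.
\end{enumerate}
Errors are added in one of two ways.

\emph{The random instance.} Fix $p\in(0,1/2)$, and put $\rho=1-2p$ and $\tau=(\ln2-\phi(\rho^2))/\phi(\rho)$. For each $U$, add an auxiliary message $T_U$ of length $\tau N$, wanted by a clean receiver who knows all sources. Add also a receiver $(P,Q,T_U)\to U$, all of whose side information has error probability $p$.

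\emph{The worst-case instance.} Take nine copies of the error-free instance, arranged in a $3\times3$ array. For each $U$, add one auxiliary message $T_U$ of length $8N$, wanted by a clean receiver who knows all sources. Add also a receiver who knows $T_U$ and all copies of $P$ and $Q$, and wants all copies of $U$. For this receiver, $T_U$ is correct. For each color $c$ and position, its errors in the copies of $P_c$ lie in one row, and those in the copies of $Q_c$ lie in one column.

In either instance, let $\ell(\theta)$ be the length vector and let $\beta_*N$ be the total length of the auxiliary messages. The graph, the families $\mathcal E_i$, and $\beta_*$ do not depend on $\theta$. From now on, $C$ may also depend on the rule system.

\begin{theorem}\label{thm:equ}
For both instances and every $\theta$,
\[
C^{-1}d(\theta)^{144}\le\beta(\ell(\theta))-\beta_*\le C\,d(\theta).
\]
In particular, the rate $\beta_*$ is achievable if and only if $d(\theta)=0$.
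\end{theorem}
\begin{IEEEproof}
\emph{Sufficiency:} By \eqref{eq:lip}, it suffices to consider a structure with frequencies $\theta$ and a fraction $\delta$ of bad points. Identify the coordinates with disjoint copies of it, and let $(\sigma P)_{\sigma i}=P_i$. For each $U=U^{PQ}_w$, broadcast $U+Q+\sigma_wP$ over $\mathbb F_2$. Knowing $U$ is then the same as knowing $\hat U=Q+\sigma_wP$.

Suppose first that $\delta=0$. Receivers of type 1) clearly decode. Type 2) uses $\sigma_u(Y+\sigma_vX)+(Z+\sigma_uY)=Z+\sigma_wX$. Type 3) uses $X_i=\hat U_{\sigma_wi}+Y_{\sigma_wi}$. Type 4) uses the fact that $X+\sigma_wX$ depends only on $X_{\bar c}$. For $\delta>0$, these formulas fail on at most $C\delta N$ wanted bits, which are sent uncoded.

In the random instance, the noisy receiver can form a copy of $\hat U$ with correlation $\rho^2$. By the Slepian--Wolf theorem, it needs a hash of $\hat U$ of $(\ln2-\phi(\rho^2))N+o(N)$ nats. Encode the hash with a channel code of length $\tau N$ and broadcast the codeword plus $T_U$. The receiver adds its copy of $T_U$ and sees the codeword through a channel of capacity $\phi(\rho)$. This suffices, apart from $o(N)$ bits sent uncoded.

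In the worst-case instance, use the same structure in all copies. Broadcast $T_U$ plus the eight differences between the first copy of $\hat U$ and the others. For each bit of the first copy, the receiver then has a $3\times3$ array of estimates, which is correct on some $2\times2$ subarray. Any two such subarrays intersect, so the bit is determined. Thus $\beta\le\beta_*+C\delta$ in both instances.

\emph{Necessity:} Take valid codes with at most $(\beta_*+\varepsilon)N$ bits, where $N$ is large, and let $M$ be the broadcast. All auxiliary messages can be decoded from $M$ and the sources. By Fano's inequality, $M$ has conditional entropy at least $\beta_*N\ln2-o(N)$ given the sources. This proves $\beta\ge\beta_*$. For $\varepsilon>0$, it also gives
\begin{equation}\label{eq:src}
D(\text{sources}\,|\,M)\le\varepsilon N.
\end{equation}
Each clean demand has conditional entropy $o(N)$ given $M$ and the side information. The receivers of type 1) therefore give
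\begin{equation}\label{eq:latin}
D(U|M),\ D(P|M,U),\ D(Q|M,U)\le C\varepsilon N.
\end{equation}

\emph{Step 1: The assumptions of Lemma \ref{lem:rigid}.} In the random instance, the noisy copy of $T_U$ carries at most $\tau\phi(\rho)N$ nats. Hence
\[
H(U|M,P^{[\rho]},Q^{[\rho]})\le(\ln2-\phi(\rho^2))N+o(N).
\]
By \eqref{eq:latin}, $I(U;P^{[\rho]},Q^{[\rho]}|M)\ge(\phi(\rho^2)-C\varepsilon)N$. This gives \eqref{eq:bsc} for $(P,Q)$ and $V=(M,U)$, with $C\varepsilon$ in place of $\varepsilon$.

In the worst-case instance, choose at each coordinate one row of the copies of $P$ and one column of the copies of $Q$, uniformly and independently. Condition on these choices, and let $O$ be the chosen bits. Two message tuples that agree on $O$ and $T_U$ differ in at most two rows and two columns per coordinate. They can therefore produce the same erroneous side information. So $(M,O,T_U)$ determines the tuple $\mathbf U$ of the nine copies of $U$. As in \eqref{eq:latin}, $D(\mathbf U|M)\le C\varepsilon N$, and thus
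\[
D(O|M,\mathbf U)\ge I(\mathbf U;O|M)\ge(\ln2-C\varepsilon)N.
\]
Now choose one copy uniformly at random. Let $X,Y,Z,U$ refer to this copy, and add to $M$ its index and all messages of the other eight copies. Their auxiliary messages are functions of their sources and the broadcast, so \eqref{eq:src} and \eqref{eq:latin} still hold. Within a single copy, $O$ has the law of $(P_{R_{1/3}},Q_{R'_{1/3}})$. The chain rule over the copies now gives \eqref{eq:era} for every $U$, with $V=(M,U)$ and $C\varepsilon$ in place of $\varepsilon$.

\emph{Step 2: The permutations.} Apply Lemma \ref{lem:rigid} to every $U$, and let $M'$ consist of $M$ and all the hints. Call a quantity \emph{small} if its expectation is at most $C\varepsilon^{1/144}N$. We obtain signed permutations $\Pi^{PQ}_w$, determined by $(M',U^{PQ}_w)$, with underlying permutations $\pi^{PQ}_w$. The quantities in \eqref{eq:src} and \eqref{eq:latin} remain small with $M'$ in place of $M$. A random set of expected size at most $C\varepsilon^{1/72}N$ has small entropy, since $h_2(x)\le2\sqrt x$.

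We use the following observation. Let $V$ determine a signed permutation $\Pi$ with $\E\dist(X,\Pi X)\le C\varepsilon^{1/72}N$. Let $\Lambda$ be a fixed set of coordinates for which $D(X_\Lambda|V,X_{\bar\Lambda})$ is small. Then the number $k$ of points of $\Lambda$ moved by the underlying permutation is small. Indeed, reveal the set on which $X$ and $\Pi X$ differ. One bit of $X$ then determines its whole cycle, and at most $|\Lambda|-k/2$ cycles lie inside $\Lambda$.

\emph{Step 3: The rules.} Put $\sigma_w=(\pi^{XY}_e)^{-1}\pi^{XY}_w$, and write $\approx$ for equality outside a small set.

For a product $(u,v,w)$, let $V=(M',U^{XY}_v,U^{YZ}_u,U^{XZ}_w)$. By the receiver of type 2), these three messages have entropy at most $2N\ln2+o(N)$ given $M'$. Since $Y$ and $Z$ can be decoded from $(V,X)$, it follows that $D(X|V)$ is small. Applying the observation to $(\Pi^{XZ}_w)^{-1}\Pi^{YZ}_u\Pi^{XY}_v$ gives $\pi^{XZ}_w\approx\pi^{YZ}_u\pi^{XY}_v$. The trivial products give
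\[
\pi^{XZ}_w\approx\pi^{YZ}_e\pi^{XY}_w,\qquad\pi^{YZ}_u\approx\pi^{YZ}_e\pi^{XY}_u(\pi^{XY}_e)^{-1}.
\]
Substitution yields $\sigma_w\approx\sigma_u\sigma_v$.

For an exclusion $(w,c,c')$, let $V=(M',U^{XY}_w)$. Let $\Lambda$ be the set of coordinates of color $c$ that $\pi^{XY}_w$ maps to color $c'$, which is determined by $V$. Reveal where $Y$ and $\Pi^{XY}_wX$ differ. Then $X_{\bar\Lambda}$ determines $Y_{\bar c'}$, from which the receiver of type 3) decodes $X_\Lambda$. Since $D(X|V)$ is small, so is $|\Lambda|$. In particular, $\pi^{XY}_e$ preserves colors outside a small set. Hence $\sigma_w$ obeys the exclusion outside a small set.

For a fixing rule $(w,c)$, let $V=(M',U^{XY}_e,U^{XY}_w)$. By the receiver of type 4) and \eqref{eq:latin}, $D(X_c|V,X_{\bar c})$ is small. Applying the observation to $(\Pi^{XY}_e)^{-1}\Pi^{XY}_w$ shows that $\sigma_w$ moves only a small number of points of color $c$.

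Some outcome therefore gives a structure with a fraction at most $C\varepsilon^{1/144}$ of bad points. Letting $N\to\infty$ proves $d(\theta)\le C\varepsilon^{1/144}$.
\end{IEEEproof}

\section{Non-Computability of the Capacity Region}\label{sec:non}

In this section, we construct one rule system that contains all the tests of Theorem \ref{thm:AL}. A test is selected by two color frequencies. The construction uses the classical simulation of Turing machines by tiles \cite{Ro}. See \cite{Cs} for an earlier undecidability result on local statistics, and \cite{Chen} for another way to select an input by a few parameters.

\begin{lemma}\label{lem:univ}
There is a fixed rule system with the following property. From a Turing machine, one can compute a rational polytope $\Theta$ of frequency vectors and a rational $\delta_0>0$. If the machine halts, $d(\theta)=0$ for some $\theta\in\Theta$. Otherwise, $d(\theta)\ge\delta_0$ for all $\theta\in\Theta$.
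\end{lemma}
\begin{IEEEproof}
\emph{Normal form.} In Theorem \ref{thm:AL}, give every occurrence of a letter its own generator. Whenever $g_i$ and $g_{i'}$, $i<i'$, replace the same generator, require also that $g_{i'}g_i^{-1}$ fix the point. By a union bound, this decreases $\lambda$ only by a computable factor. With a suitable numbering, every word has the form
\[
w_j=\cdots g_2^{e_{2j}}g_1^{e_{1j}},\qquad e_{ij}\in\{0,\pm1\}.
\]
Write $\Psi$ in conjunctive normal form. The test is then a table with one column per word, one row of exponents per generator, and one row of literals per clause.

\emph{The rule system.} The basic symbols are $\sr$ (right), $\su$ (up), $\sa$, and $\sbb$. A color consists of a tile, two bits $y,z$, and a label in $\{1,2,3\}$. Each condition below says that, for $x$ of a given color, some fixed word either fixes $x$ or maps it to an allowed color. Such words are named by additional symbols and product rules.

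We require $\sr\su=\su\sr$, and we use tiles with three layers.
\begin{enumerate}
\item The marks \emph{left}, \emph{bottom}, and \emph{diagonal} are preserved by $\su$, $\sr$, and $\sr\su$, respectively. A point with two of these marks has the third and is called a \emph{corner}. From each left point up to, but not including, the next one in direction $\sr$, there is exactly one diagonal point. One extra bit checks this. A point $x$ is marked \emph{right} exactly when $\sr x$ is left, and \emph{top} exactly when $\su x$ is bottom.
\item Each row holds a binary number, with its least significant digit on the left. The top row holds $0$, and every other row holds one more than the row above it. Carry bits check this.
\item The rows, read upwards, are the configurations of a fixed deterministic Turing machine started on the bottom number. This machine reads a table from a self-delimiting prefix of its input, writes the rows of the table on its tape one at a time, and then idles. When a row is complete, a horizontal signal activates the current row of tiles, whose cells then carry its exponents or literals. All other cells carry exponent $0$ and no literal.
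\end{enumerate}
For a left point $x$, let the \emph{period} $n(x)$ be the least $n\ge1$ for which $\sr^nx$ is left. Suppose that the rules hold near $x$ and that its diagonal point is $\sr^ix$. Following the diagonal shows that $\su^{-i}x$ is the corner of a tiled square of side $n(x)$. The bottom row of this square holds $n(x)-1$.

By padding the input, we can thus compute $L\ge2$ for which the square of side $L$ has a unique tiling, and this tiling displays the given table away from the top row and the right column.

The remaining rules evaluate the table. Here $e(x)$ is the exponent at $x$.
\begin{enumerate}\setcounter{enumi}{3}
\item The permutation $\sa$ preserves tiles and commutes with $\sr$.
\item If $x$ is bottom, then $\sbb x=x$. If $x$ is not top, then $\sbb\su x=\su\sa^{e(x)}\sbb x$.
\item The bit $z$ is preserved by $\su$. At a top point $x$, if $z=1$, then $\sbb x=x$. If $z=0$, then $x$ and $\sbb x$ have different labels.
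\item In a clause row, $y=0$ at the left point and $y=1$ at the right point. If $x$ is not right, then $y(\sr x)=1$ exactly when $y(x)=1$ or $z(x)$ satisfies a literal at $x$.
\end{enumerate}
None of these rules depends on the test. Let $\Theta$ consist of the frequency vectors for which left points have frequency $1/L$ and corners have frequency $1/L^2$.

\emph{Halting.} Take an action on a finite set $F$ in which all points pass. On $F\times\mathbb Z_L^2$, let $\sr$ and $\su$ be the two shifts, and use the tiling above. In each generator row, let $\sa$ act on $F$ as that generator, and let it act trivially in the other rows. Rule 5) defines $\sbb$, which acts as $w_j$ at the top of column $j$. Let $z$ record the fixed points of $\sbb$ at the top, and define $y$ by rule 7). The labels exist because every nontrivial cycle has a proper $3$-coloring. No point is bad.

\emph{Non-halting.} Take a structure on a set $\Omega$ whose fraction of bad points and whose frequency distance from $\Theta$ are at most $\delta$. Put $K=8L^4$, and let $C_L$ denote numbers computable from $L$. Call a point \emph{clean} if no bad point can be reached from it in $10K$ steps by symbols and their inverses. At most $C_L\delta|\Omega|$ points are not clean.

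Summing over left points, we have $\sum n(x)\le|\Omega|$. Each clean left point of period $n\le K$ belongs to a corner of period $n$, and at most $n$ of them belong to the same corner. Hence
$\sum1/n(x)\le(L^{-2}+K^{-1}+C_L\delta)|\Omega|$, and so
\[
\sum_{x\text{ left}}\Big(\frac{n(x)}L+\frac L{n(x)}-2\Big)\le\Big(\frac LK+C_L\delta\Big)|\Omega|.
\]
Every term is nonnegative, and it is at least $1/(2L^2)$ if $n(x)\ne L$. For $\delta$ below a computable threshold, at least $|\Omega|/(2L)$ clean left points therefore have period $L$. The set $F$ of corners of period $L$ then has at least $|\Omega|/(2L^2)$ elements.

For $0\le i<L$, the injective map $\su^{-i}\sa\su^i$ sends the clean points of $F$ into $F$. This is because rule 4) preserves the period of a row and the position of its diagonal point. Extend these maps to permutations of $F$, and use those of the generator rows as an action.

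Let $o\in F$ be clean. By rule 5), $\sbb$ maps the top of column $j$ in the square of $o$ to the same cell in the square of $w_jo$. By rule 6), the bit $z$ in this column is the truth value of $w_jo=o$. By rule 7), $o$ passes. Thus $\lambda\le C_L\delta$, which gives a computable $\delta_0$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
The following hold.
\begin{enumerate}
\item There is a fixed side information graph, with a fixed set of noisy receivers, with this property. For every rational $p\in(0,1/2)$, if all side information of the noisy receivers has error probability $p$ and that of the other receivers is exact, then the capacity region is not computable.
\item There is a fixed instance with worst-case errors, confined to rows or columns as in Section \ref{sec:equ}, whose zero-error capacity region is not computable.
\end{enumerate}
In both cases, approximations of $\beta$ decide the halting problem.
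\end{theorem}
\begin{IEEEproof}
Apply Theorem \ref{thm:equ} to the rule system of Lemma \ref{lem:univ}, and fix an integer that is valid as its constant $C$. Given a Turing machine, compute $\Theta$ and $\delta_0$. The number
\[
\min_{\theta\in\Theta}\beta(\ell(\theta))-\beta_*
\]
is $0$ if the machine halts, and at least $\delta_0^{144}/C$ otherwise. The numbers $\tau$ and $\beta_*$ are computable. By \eqref{eq:lip}, approximations of $\beta$ on a sufficiently fine rational grid distinguish the two cases.
\end{IEEEproof}

In particular, neither $\beta$ equals a minimum of entropy expressions, with computable coefficients, over all distributions of auxiliary variables on fixed finite alphabets. Two further consequences follow.

\begin{corollary}
\begin{enumerate}
\item No algorithm, given an instance with equal message lengths and $\varepsilon>0$, computes its optimal rate within $\varepsilon$. This holds for worst-case errors with general families $\mathcal E_i$, and for random errors with $p_{ij}\in\{0,p\}$ for any fixed rational $p\in(0,1/2)$.
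\item For the random instance of Theorem \ref{thm:main}, no algorithm lists valid lower bounds that converge to $\beta(\ell)$ for every rational $\ell$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For 1), the proof of Theorem \ref{thm:main} needs only the vectors $\ell(\theta)$ with rational $\theta$ and with $\tau$ replaced by a rational approximation. Split all messages into pieces of equal length. In the worst-case instance, impose the row or column restriction on each array of pieces separately. This only rescales $\beta$.

For 2), take any $N$ with $N\ell$ integral and any encoder. Add to its length the sum, over the receivers, of the entropy in bits of the wanted messages given the broadcast and the observed side information. Then divide by $N$. The resulting rate is achievable by the Slepian--Wolf theorem, and the infimum of these rates is $\beta(\ell)$ by Fano's inequality. Thus convergent upper bounds can be listed. Convergent lower bounds would make $\beta$ computable.
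\end{IEEEproof}

\section{Conclusions}\label{sec:con}

In this paper, two equivalences for ICSIEs were derived. Random errors whose probability depends only on the message reduce exactly to the error-free problem. Errors that differ between receivers force nearly optimal codes to permute coordinates, and can therefore express any rule system. This gave two fixed instances with non-computable capacity regions, one with binary symmetric errors and one with structured worst-case errors.

Two cases are not settled. The first is error-free index coding, and with it the model of Theorem \ref{thm:sep}. The second is the worst-case model in which every $\mathcal E_i$ consists of all sets up to a given size, as in \cite{KN1}, \cite{KN2}. Our zero-error proof uses the row and column structure.

\end{document}
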